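\documentclass[11pt]{article}

\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bits}{\{0,1\}}
\newcommand{\cc}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\go}{\mathit{go}}
\newcommand{\done}{\mathit{done}}
\newcommand{\head}[1]{\vspace{0.05in}\noindent{\bf #1}}

\begin{document}

\title{The Power of Convergent Adaptive Heuristics:\\ Three Actions versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems in which each node, when activated, reacts deterministically to the current actions of the other nodes, as in best-response dynamics. Jaggard, Schapira and Wright proved that if such a system converges from every initial state under every fair schedule, then it has only one stable state. We show that this state can encode the unique solution of any efficiently checkable problem. Every Boolean circuit can be compiled into a system of linear size and bounded degree whose stable states correspond to the satisfying assignments, and which converges exactly when there is one such assignment. Two of the nodes have three actions and the rest have two. It follows that convergent systems decide exactly the languages in $\cc{UP}\cap\cc{coUP}$, and that finding the stable state of a system promised to converge is \cc{NP}-hard under randomized reductions.

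The third action cannot be removed unless the polynomial hierarchy collapses. The reason is a fixed-point theorem for asynchronous dynamics: every system of $n$ nodes with two actions each has a periodic fair run of period at most $2n^2$. With two three-action nodes, the shortest period can be exponential. If only an output node must stabilize, two-action systems decide only languages in $\cc{NP}\cap\cc{coNP}$, while three-action systems decide all of \cc{PSPACE}.
\end{abstract}

\section{Introduction}

Routers that select routes, logic gates that compute their outputs, and players who best-respond all follow rules of the same form. Each participant looks at what the others are doing now and chooses an action. It keeps no record of the past and pays no attention to its own previous choice. Such rules are among the simplest \emph{adaptive heuristics}~\cite{H05}. In a distributed environment nobody controls the initial state or the order of moves, so one would like the dynamics to reach an equilibrium regardless of both.

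Jaggard, Schapira and Wright~\cite{JSW11} showed that this is a severe demand. If a system of such nodes has two stable states, then some fair schedule keeps it moving forever. In particular, a convergent system cannot hold a bit of memory at rest. Later work strengthened this impossibility result and showed that convergence is hard to test~\cite{EFSW13,DELSZ16,JLSW17}. We address the complementary question: \emph{what can be achieved by the systems that do converge?}

One might expect the answer to be very little. The standard sufficient condition for convergence is that iterated elimination of never-best responses leaves a single profile~\cite{NSVZ11}. When degrees and action spaces are bounded, this elimination finds the equilibrium in polynomial time. A system that found a harder equilibrium would seem to need a search, a search needs memory, and memory is what the scheduler can attack.

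We show that the answer depends on whether a third action is available. All our results concern deterministic, historyless, self-independent nodes that see their neighbors' current actions. In more detail:

\head{General convergence result (Section~\ref{sec:convergence}).}
Given any Boolean circuit, we construct a system whose stable states correspond to its satisfying assignments, and which converges if and only if there is exactly one. So for a designer who may add nodes, the theorem of~\cite{JSW11} is the only restriction on which efficiently checkable outcomes can be reached. The system has linear size and bounded degree. Two nodes have three actions and all others have two. It performs an exhaustive search, and may take exponential time.

\head{A fixed-point theorem for two actions (Section~\ref{sec:binary}).}
Every system of $n$ two-action nodes has a fair run that is periodic with period at most $2n^2$. The proof is topological. The statement fails once two nodes have a third action: the shortest period can then be $2^{\Omega(n)}$.

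\head{Implications for games and circuits (Section~\ref{sec:games}).}
There are bounded-degree games with at most three strategies per player in which best responses always converge, and whose equilibrium displays the prime factorization of a given integer. In contrast, an asynchronous Boolean circuit of $n$ memoryless gates cannot implement a self-stabilizing counter with more than $2n^2$ values.

\head{Complexity of convergent dynamics (Section~\ref{sec:complexity}).}
Convergent systems decide exactly $\cc{UP}\cap\cc{coUP}$, and systems in which only an output must stabilize decide exactly \cc{PSPACE}. Three actions suffice for both. With two actions, the second class lies in $\cc{NP}\cap\cc{coNP}$. Finding the stable state of a convergent system is \cc{NP}-hard under randomized reductions with three actions, and reduces to a total search problem in \cc{NP} with two.

\vspace{0.05in}
We first review related work (Section~\ref{sec:related}) and fix the model (Section~\ref{sec:model}). Open problems appear in Section~\ref{sec:future}, and full proofs in the appendices.

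\section{Related Work}\label{sec:related}

\head{Asynchronous adaptive heuristics.}
Our model comes from~\cite{JSW11} and its journal version~\cite{JLSW17}. Engelberg, Fabrikant, Schapira and Wajc~\cite{EFSW13} study the complexity of verifying that best-response dynamics converge, and characterize convergence in several special environments. Hardness of verification does not imply that the equilibrium of a convergent system is hard to find. In the \cc{PSPACE}-hardness reduction of~\cite{JSW11}, for example, the stable state is known in advance. Conditions that guarantee convergence are given in~\cite{NSZ08,NSVZ11}.

\head{Stateless computation.}
Dolev, Erdmann, Lutz, Schapira and Zair~\cite{DELSZ16} ask what stateless nodes can compute, and distinguish stabilization of the whole state from stabilization of the output. Their results on computational power, which involve $\cc{L}/\mathrm{poly}$ and $\cc{P}/\mathrm{poly}$ on rings, assume the synchronous schedule. We consider both kinds of stabilization under all fair schedules, on networks chosen by the designer.

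\head{Unique fixed points.}
Baumeler and Wolf~\cite{BW18} show that cyclic circuits with a unique fixed point decide exactly $\cc{UP}\cap\cc{coUP}$. Their model has no dynamics: the fixed point is postulated to be the outcome. Our upper bound is the same observation as theirs. What we add is that the fixed point can be \emph{reached} by local memoryless reactions, from every state and under every fair schedule.

\head{Self stabilization and asynchronous circuits.}
For nodes with memory, Blin, Fraigniaud and Patt-Shamir~\cite{BFP14} turn local certificates into silent self-stabilizing algorithms. Theorem~\ref{thm:main} is a counterpart for nodes without memory, where uniqueness becomes necessary. Our construction borrows several ideas: Dijkstra's use of counting modulo three~\cite{D74}, local checking with global reset~\cite{APVD94}, and handshakes in asynchronous pipelines~\cite{S89}. These techniques assume reliable storage elements, which our model lacks. The difficulty is a discrete form of metastability~\cite{M81}.

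\head{Topology and cube orientations.}
The valency argument of Fischer, Lynch and Paterson~\cite{FLP85}, on which~\cite{JSW11} builds, was followed by the topological theory of wait-free computation~\cite{BG93,HS99,SZ00}. The authors of~\cite{JSW11} ask whether topology has a similar role for adaptive heuristics, and Theorem~\ref{thm:cycle} gives it one. Topological and computational obstacles for dynamics on mixed strategies appear in~\cite{MPPS22,BPP26}. A two-action system is an orientation of the hypercube. Small obstructions to the existence of a unique sink in every face are well understood~\cite{SW01,BG17}; see also~\cite{R15} for Boolean networks. These obstructions may lie in a proper face, whereas a fair run must activate every node. To our knowledge, neither Theorem~\ref{thm:main} nor Theorem~\ref{thm:cycle} was known.

\section{The Model}\label{sec:model}

\head{Systems.}
A \emph{system} has nodes $1,\ldots,n$. Node $i$ has a finite action space $A_i$ and a \emph{reaction function} $f_i:\prod_{j\ne i}A_j\to A_i$. In the terms of~\cite{JSW11}, all reaction functions are deterministic, historyless and self-independent. A \emph{state} is an element of $A=\prod_i A_i$. A state $a$ is \emph{stable} if $f_i(a_{-i})=a_i$ for all $i$.

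Node $i$ \emph{reads} node $j$ if $f_i$ depends on $a_j$. The \emph{degree} of the system is the largest number of nodes that one node reads or is read by. A system is \emph{binary} if every node has two actions. It is \emph{almost binary} if two nodes have three actions and all others have two. In algorithmic statements, the action spaces are listed explicitly and each $f_i$ is given by a Boolean circuit with input $a_{-i}$.

\head{Dynamics.}
A \emph{step} activates a set of nodes. Each activated node $i$ replaces its action by $f_i(a_{-i})$, where $a$ is the state before the step. A \emph{walk} is a finite sequence of steps from some initial state, and a \emph{run} is an infinite one. A run is \emph{fair} if it activates every node infinitely often. A property holds \emph{eventually} if it holds at all times from some time on.

Nodes see the current actions of the nodes they read. This is the perfect-monitoring assumption of~\cite{JSW11}, and our constructions use it.

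\head{Convergence.}
A system is \emph{convergent} if every fair run is eventually constant. The limit of such a run is stable. By the following theorem, a convergent system therefore has exactly one stable state.

\begin{theorem}[\cite{JSW11}; see also {\cite[Theorem~1]{JLSW17}}]\label{thm:jsw}
A system with two or more stable states is not convergent.
\end{theorem}

\head{Fair cycles.}
A \emph{fair cycle} is a walk that activates every node and ends in the state where it began. Repeating it gives a periodic fair run. A stable state gives a fair cycle of length one. In a convergent system, every fair cycle stays at the stable state.

\section{Convergence Result}\label{sec:convergence}

Circuits given as input are acyclic and have fan-in at most two. Throughout, $\Delta$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Given a circuit $C:\bits^m\to\bits$ with $s$ gates, one can construct in polynomial time an almost binary system $G_C$ with $O(m+s)$ nodes, degree at most $\Delta$, and $m$ designated nodes, such that:
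\begin{enumerate}
\item reading the designated nodes gives a bijection from the stable states of $G_C$ to the satisfying assignments of $C$;
\item $G_C$ is convergent if and only if $C$ has exactly one satisfying assignment.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{ap:blocks}--\ref{ap:main}. The bound on the action spaces is what makes it difficult.

\begin{example}\label{ex:large} {\bf(exponentially many actions)}
Let $h(x)=x$ if $C(x)=1$, and $h(x)=x+1 \bmod 2^m$ otherwise. Take two nodes with action space $\bits^m$, where node $1$ plays $h(a_2)$ and node $2$ plays $a_1$. Suppose that $x^*$ is the only satisfying assignment, and call the number of applications of $h$ needed to reach $x^*$ the rank of an action. The larger of the two ranks never increases. If it is positive, it decreases once node $1$ and then node $2$ have moved. So the system converges.
\end{example}

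\begin{example}\label{ex:latch} {\bf(storing one bit at a time)}
To spread $x$ over many small nodes, we must keep each bit while others are being changed. The obvious device is a pair of nodes that copy each other. If they start with different actions and are always activated together, they swap forever. The scheduler can also end the swapping at any moment, with either outcome. By Theorem~\ref{thm:jsw}, every storage device with two stable states can be kept from settling.
\end{example}

Most of the work goes into running a computation in spite of this. Say that a run \emph{iterates} a map $h:\bits^m\to\bits^m$ on nodes $y_1,\ldots,y_m$ if there are strings $x^1,x^2,\ldots$ with $x^{k+1}=h(x^k)$, and increasing times, such that $y=x^k$ at the $k$th time and $y_i\in\{x^k_i,x^{k+1}_i\}$ between the $k$th time and the next.

\begin{theorem}\label{thm:iterate}
Given a circuit with $s$ gates for a map $h:\bits^m\to\bits^m$, one can construct in polynomial time an almost binary system $I_h$ with $O(m+s)$ nodes and degree at most $\Delta$, such that $I_h$ has no stable state and every fair run iterates $h$ on designated nodes $y_1,\ldots,y_m$.
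\end{theorem}

\head{Outline of the construction.}
There are three layers. The first is a binary \emph{engine} that iterates $h$. It works correctly from the all-zero state. From other states, it either recovers or raises an alarm permanently.

The second layer resets the engine when the alarm is raised. Its controller needs memory too, and so it too can be kept from settling. This is where we use the third action. Two nodes that copy each other's element of $\mathbb Z_3$ hold at most two values, and of two distinct values in $\mathbb Z_3$ exactly one is the successor of the other. An unsettled controller can therefore be read as being in a definite phase with an unfinished move to the next one.

The third layer stops the search. It copies the engine's candidate into a separate register, checks the copy, and switches off the other two layers if the check succeeds. Uniqueness is used in one place: it ensures that a valid register agrees with the candidate on which the engine has settled.

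\section{A Fixed-Point Theorem for Two Actions}\label{sec:binary}

A system need not have a stable state. For binary systems there is always a substitute of small size.

\begin{theorem}\label{thm:cycle}
Every binary system with $n$ nodes has a fair cycle of length at most $2n^2$.
\end{theorem}

No bound on the degree is assumed. The proof is in Appendix~\ref{ap:cycle}. We extend the operation ``activate node $i$'' from states to faces of the hypercube, as a chain map. The Hopf trace formula, applied to a round of all $n$ operations, gives a face that is mapped over itself. A combinatorial argument then turns this face, which may contain exponentially many states, into one short cycle.

\head{Neither hypothesis can be removed.}
If binary nodes may read their own actions, they can follow a cyclic Gray code, with exactly one node willing to move in each state. Every fair cycle then has length at least $2^n$. For a third action, apply Theorem~\ref{thm:iterate} to $h(x)=x+1\bmod 2^m$, which has a circuit of size $O(m)$. Every fair cycle of $I_h$ displays all $2^m$ strings.

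\begin{cor}\label{cor:long}
For infinitely many $n$ there is an almost binary system with $n$ nodes and degree at most $\Delta$ in which every fair cycle has length $2^{\Omega(n)}$.
\end{cor}

\section{Games and Circuits}\label{sec:games}

\head{Game theory.}
A system is the best-response dynamics of the game in which player $i$ receives $1$ if $a_i=f_i(a_{-i})$ and $0$ otherwise~\cite{JLSW17}. Its stable states are the pure Nash equilibria. So Theorem~\ref{thm:main} embeds any efficiently checkable problem with a unique solution into a graphical game in which best responses always converge. For example, the sorted list of prime factors of an integer has a canonical encoding that can be checked in polynomial time~\cite{AKS04}.

\begin{cor}
Given an integer $q\ge2$ in binary, one can construct in polynomial time a graphical game of degree at most $\Delta$, with at most three strategies per player, in which best-response dynamics converge from every profile under every fair schedule. The unique pure Nash equilibrium displays the prime factorization of $q$.
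\end{cor}

\head{Circuits.}
An asynchronous Boolean circuit, with feedback allowed but with no gate reading its own output, is a binary system~\cite{JSW11}. Call it a \emph{self-stabilizing $K$-counter} if some designated gates display at least $K$ different values in every fair run. Theorem~\ref{thm:cycle} gives the following, whatever the fan-in.

\begin{cor}
A self-stabilizing $K$-counter with $n$ Boolean gates has $K\le 2n^2$.
\end{cor}

With two ternary gates, the system of Corollary~\ref{cor:long} achieves $K=2^{\Omega(n)}$.

\section{Complexity of Convergent Dynamics}\label{sec:complexity}

A \emph{family} is a polynomial-time algorithm that maps each string $x$ to a system with a binary output node. It \emph{decides a language $\mathcal L$ in the limit} if, in every fair run, the output is eventually $1$ when $x\in\mathcal L$ and eventually $0$ otherwise. It \emph{decides $\mathcal L$ by convergence} if, in addition, each of its systems is convergent. There is no bound on the time to stabilize. The proofs for this section are in Appendix~\ref{ap:complexity}.

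\begin{theorem}\label{thm:classes}
\
\begin{enumerate}
\item The languages decided by convergence are exactly those in $\cc{UP}\cap\cc{coUP}$.
\item The languages decided in the limit are exactly those in \cc{PSPACE}.
\item Every language decided in the limit by a family of binary systems is in $\cc{NP}\cap\cc{coNP}$.
\end{enumerate}
In parts 1 and 2, almost binary systems of degree at most $\Delta$ suffice.
\end{theorem}

Next we consider predicting the outcome of a system that is promised to converge.

\begin{theorem}\label{thm:search}
\
\begin{enumerate}
\item If a polynomial-time algorithm finds the stable state of every convergent almost binary system of degree at most $\Delta$, then $\cc{NP}=\cc{RP}$.
\item Finding the stable state of a convergent binary system reduces to a problem in \cc{TFNP}.
\item Suppose that one can map, in polynomial time, each circuit $C$ to a binary system and each state of that system to an assignment. Suppose also that whenever $C$ has exactly one satisfying assignment, the system is convergent and its stable state is mapped to that assignment. Then $\cc{coNP}\subseteq\cc{AM}$, and the polynomial hierarchy collapses.
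\end{enumerate}
\end{theorem}

Thus, unless the hierarchy collapses, Theorem~\ref{thm:main} fails for binary systems even if we allow polynomial size and unbounded degree.

\section{Future Research}\label{sec:future}

\head{The exact power of two actions.}
For binary systems we have proved only upper bounds. The proof of Theorem~\ref{thm:cycle} does not give an efficient algorithm, and it does not obviously place the problem in a standard subclass of \cc{TFNP}.

\begin{problem}
Is finding a fair cycle of length at most $2n^2$ in a binary system in \cc{PPAD} or \cc{PPA}? Which languages do binary systems decide by convergence?
\end{problem}

\head{One node with three actions.}
Our results leave one intermediate case.

\begin{problem}
Does Theorem~\ref{thm:main} hold when only one node has a third action?
\end{problem}

\head{Restricted reactions.}
Our construction chooses reaction functions freely. It would be interesting to know whether it can be carried out with routing preferences, or with the threshold rules that model diffusion in social networks.

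\appendix

\section{Latches, Ratchets, and a Clock}\label{ap:blocks}

We write $v\leftarrow E$ to say that the expression $E$ is the reaction function of node $v$, and $[P]$ for the truth value of $P$. Nodes are binary unless stated otherwise. A \emph{signal} is a Boolean function of the current actions of a bounded number of nodes. A signal is only an abbreviation inside reaction functions, so it has no delay. We often use the following fact: in a fair run, a node whose reaction is eventually constant eventually plays that constant.

\subsection{Latches}

A \emph{latch} consists of two nodes with the same action space. In each state it is either \emph{closed}, or \emph{open} with some \emph{data} $d$. A bounded number of nodes outside the latch determine which, and determine $d$. When the latch is open, both nodes react with $d$. When it is closed, each reacts with the other's action.

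The \emph{content} of a latch is the set of actions its two nodes play. We write $Z=\{d\}$ or $d\in Z$ for statements about the content of a latch $Z$. The latch is \emph{clean} if its content has one element. Two properties are immediate.

\begin{itemize}
\item[(L1)] A step from a state where the latch is closed can only keep or shrink its content. So a latch that is eventually closed eventually has constant content.
\item[(L2)] In a step from a state where the latch is open with data $d$, its nodes can change only to $d$. In a fair run, a latch that is eventually open with data $d$ eventually has content $\{d\}$.
\end{itemize}

\subsection{Ratchets}

A \emph{ratchet} of length $L$ has nodes $t_1,\ldots,t_L$ and is controlled by signals $e_1,\ldots,e_L$ that do not depend on these nodes. Its rules are
\[
t_j\leftarrow t_{j-2}\wedge t_{j-1}\wedge(t_{j+1}\vee t_{j+2}\vee e_j),
\]
with the conventions $t_{-1}=t_0=1$ and $t_{L+1}=t_{L+2}=0$. Its \emph{height} $\tau$ is the largest $j\ge0$ with $t_j=1$. The ratchet is \emph{solid} if $t=1^\tau0^{L-\tau}$, and \emph{split} if $\tau\ge2$ and $t=1^{\tau-2}010^{L-\tau}$. It is \emph{regular} if it is solid or split.

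In a regular state, $\tau\ge j$ is equivalent to $t_j\vee t_{j+1}$ for $1\le j\le L$. Whenever a reaction function tests the height, the test is understood to be written with these signals.

\begin{lemma}\label{lem:ratchet}
The following hold however the signals behave.
\begin{itemize}
\item[\rm(R1)] From a solid state, the only possible changes are that $t_\tau$ falls, if $e_\tau=0$, and that $t_{\tau+1}$ rises, if $e_{\tau+1}=1$. In a split state, the nodes that change when activated are exactly $t_{\tau-1}$ and $t_\tau$, and activating either or both gives a solid state. Hence regularity is preserved, and a regular ratchet gains height only one unit at a time, from a solid state with $e_{\tau+1}=1$.
\item[\rm(R2)] In a fair run the ratchet is eventually regular.
\item[\rm(R3)] In a fair run, if eventually all $e_j=0$, then eventually $\tau=0$. If eventually $t_1=\cdots=t_i=1$ and $e_{i+1}=\cdots=e_j=1$, where $0\le i<j$, then eventually $t_1=\cdots=t_j=1$.
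\end{itemize}
\end{lemma}

\begin{proof}
In a solid state, the nodes before $t_\tau$ react with $1$, the nodes $t_\tau$ and $t_{\tau+1}$ (if they exist) react with their signals, and later nodes react with $0$. In a split state, the nodes up to $t_{\tau-1}$ react with $1$ and the others with $0$. This gives (R1).

For (R2), note that each prefix $t_1,\ldots,t_j$ is itself a ratchet, with the later nodes absorbed into its last two signals. By (R1), a prefix that becomes regular stays regular. Prefixes of length at most two are always regular. Suppose that the prefix of length $j-1$ has become regular, and consider a later activation of $t_j$. If $t_j$ plays $0$, the prefix of length $j$ is now regular. If it plays $1$, then $t_{j-2}=t_{j-1}=1$ before the step, so the shorter prefix was all ones. After the step, $t_1,\ldots,t_{j-2}$ are still $1$, and again the prefix of length $j$ is regular. Now induct on $j$.

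For (R3), a regular ratchet whose signals are all $0$ never gains height, and it loses height whenever $t_\tau$ is activated. The second statement follows from the rules for $t_{i+1},\ldots,t_j$, taken in order.
\end{proof}

\subsection{A three-phase clock}

The \emph{clock} consists of a latch $K$ with action space $\mathbb Z_3$ and three binary nodes $g_k$, $k\in\mathbb Z_3$. Its \emph{phase} is the unique $k$ such that $K=\{k\}$ or $K=\{k,k+1\}$. It is controlled by three signals $\go_k$ that do not depend on its nodes. The latch is open if some $g_k=1$, and its data is then $k+1$ for the least such $k$. The other rules are
\[
g_k\leftarrow[\text{the phase is }k]\wedge\go_k\wedge\neg g_{k+1}\wedge\neg g_{k+2}.
\]
An \emph{epoch} is a maximal interval of time in which the phase is constant.

\begin{lemma}\label{lem:clock}
In every fair run, however the signals behave:
\begin{itemize}
\item[\rm(C1)] With finitely many exceptions, a finite epoch of phase $k$ contains a state with $\go_k=1$ and is followed by an epoch of phase $k+1$.
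\item[\rm(C2)] There is no $k$ such that eventually the phase is $k$ and $\go_k=1$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $g_k$ raised if it plays $1$. While some node is raised, no other can rise, so the set of raised nodes can only shrink until it is empty. It does become empty. If two nodes are raised, both react with $0$. If $g_k$ alone stayed raised forever, then eventually $K=\{k+1\}$, and $g_k$ would react with $0$.

From the time the set is empty, the following invariant holds: at most one node is raised, and if it is $g_k$, then $K\subseteq\{k,k+1\}$. Indeed, when no node is raised, the latch is closed and only the node of the current phase can rise. When $g_k$ is raised, no other node can rise and the data is $k+1$.

Consider a step from a state of phase $k$ that satisfies the invariant. Since $k\in K$, the node $g_{k+1}$ is not raised, and it cannot rise in this step. So the latch is closed, or open with data $k$ or $k+1$, and the new content lies in $\{k,k+1\}$. If the phase changes, the new state therefore has $K=\{k+1\}$ and $g_{k+1}=0$.

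Thus every later epoch, of phase $k$ say, begins with $K=\{k\}$ and $g_k=0$. Until $g_k$ rises, the latch is closed or has data $k$, so its content stays $\{k\}$. If the epoch is finite, $g_k$ must rise during it, and this requires $\go_k=1$. This proves (C1).

In the situation excluded by (C2), eventually $g_{k+1}=g_{k+2}=0$, then $g_k=1$, and then $K=\{k+1\}$, a contradiction.
\end{proof}

\section{Iterating a Circuit: Proof of Theorem~\ref{thm:iterate}}\label{ap:iterate}

\subsection{The engine}

By adding copy gates at linear cost, we may assume that the circuit for $h$ has bounded fan-out and that its outputs are $m$ distinct gates. Give each input and each gate a register. Registers $1,\ldots,m$ are the inputs, and registers $m+1,\ldots,N$ are the gates in topological order. \emph{Instruction} $r$ writes register $r$. For $r\le m$ it copies the $r$th output gate, and for $r>m$ it evaluates its gate. Each instruction reads at most two registers, never its own. A \emph{sweep} executes instructions $1,\ldots,N$ in order. If the input registers hold $x$ after one sweep, they hold $h(x)$ after the next.

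The \emph{engine} is the binary system with the following parts.

\begin{itemize}
\item A ratchet of length $L=3N+2$. Its \emph{level} is $\lceil\tau/3\rceil$.
\item A latch $B$, which is open with data $1$ if $\tau=0$, otherwise open with data $0$ if $\tau=L$, and otherwise closed.
\item Nodes $u_r\leftarrow u_{r-1}$ for $1\le r\le N$, where $u_0$ is the signal $[1\in B]$.
\item A latch $Z_r$ for each register. It is open exactly when the level is $r$ and $u_r=1$. Its data $D_r$ is the result of instruction $r$, with each register read from the first node of its latch. For $i\le m$, the node $y_i$ is the first node of $Z_i$.
\item Nodes $\alpha_0\leftarrow[B\text{ is closed and not clean}]$ and $\alpha_r\leftarrow\alpha_{r-1}\vee[Z_r\text{ is closed and not clean}]$ for $1\le r\le N$. We call $\alpha_N$ the \emph{alarm}.
\end{itemize}

Let $T_r$ be the signal saying that the latches read by instruction $r$ are clean and that $Z_r=\{D_r\}$. The signals of the ratchet are
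\[
e_1=[B=\{1\}],\qquad e_{3r-1}=u_r\wedge T_r,\quad e_{3r}=e_{3r+1}=u_r\quad(1\le r\le N),\qquad e_L=u_0 .
\]

Call a state \emph{aligned} if the ratchet is solid, or is split with $\tau$ divisible by $3$. An aligned state of level $r\ge1$ has $t_1=\cdots=t_{3r-2}=1$.

\begin{obs}\label{obs:aligned}
Consider an aligned state with $\tau\ge1$ in which $e_\tau=1$ or $\tau\equiv2\pmod3$. Every step from it leads to an aligned state and does not lower the level.
\end{obs}

\begin{proof}
Use (R1). A split state of height $3r$ stays as it is or becomes solid with height at least $3r-2$. A solid state with $e_\tau=1$ stays solid and does not lose height. A solid state of height $3r-1$ leads to a solid state of height at least $3r-2$ or to the split state of height $3r$.
\end{proof}

\begin{lemma}\label{lem:engine}
\
\begin{enumerate}
\item On every walk of the engine from the all-zero state, the alarm stays $0$.
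\item In every fair run of the engine, either the alarm is eventually $1$, or the run iterates $h$ and changes state infinitely often.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a run \emph{good} if it is fair and every latch that is eventually closed is eventually clean. In a fair run that is not good, (L1) gives a latch that is eventually closed and not clean, so the alarm is eventually $1$. It therefore suffices to prove part 2 for good runs.

We first show that any run from a state with $\tau=0$ follows the four stages below, which we call a \emph{tour}. Goodness is used only to show that each stage ends.

\head{Stage 1: while $\tau=0$.}
The latch $B$ is open with data $1$. The stage can end only by a step with $e_1=1$, which leads to a solid state with $\tau=1$ and $B=\{1\}$. In a fair run it does end, by (L2) and (R3).

\head{Stage 2: until $\tau=L$.}
We claim that the following invariant holds, up to and including the first state with $\tau=L$:
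\begin{equation}\label{eq:inv}
\begin{gathered}
\text{the state is aligned, }\ \tau\ge1,\ \ B=\{1\},\ \text{ and}\\
u_1=\cdots=u_r=1\ \text{ for every } r\le N \text{ with } 3r-1\le\tau .
\end{gathered}
\end{equation}
It holds initially. It implies that $e_\tau=1$ unless $\tau\equiv2\pmod 3$. So by Observation~\ref{obs:aligned} the next state is aligned and the level does not fall. The latch $B$ is closed and clean, so $u_0$ stays $1$, and a prefix of ones among the $u_r$ persists. Finally, a step from height $3r-2$ to height $3r-1$, with $r\le N$, requires $u_r=1$, and at that time $u_1,\ldots,u_{r-1}$ are $1$ by~\eqref{eq:inv}. This proves the claim.

A good run reaches $\tau=L$ from any state that satisfies~\eqref{eq:inv}. Otherwise the level is eventually some constant $r$, and eventually $u_1=\cdots=u_N=1$. If $r=N+1$, then $e_L=1$ and (R3) gives $\tau=L$. If $r\le N$, then $Z_r$ is eventually open. The other register latches are eventually closed, and hence eventually clean and constant. So $D_r$ is eventually constant, $T_r$ eventually holds, and eventually $e_{3r-1}=e_{3r}=e_{3r+1}=1$. By (R3) the level exceeds $r$, a contradiction.

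In a tour, each level $r\le N$ is entered at height $3r-2$. It cannot be left without a step from a state in which $T_r$ holds. From that state until the level is left, the latches read by instruction $r$ are closed and clean. Hence $D_r$ is constant and $Z_r$ keeps the content $\{D_r\}$. So $Z_r$ is clean when level $r$ is left.

\head{Stage 3: until $B=\{0\}$.}
The stage starts in an aligned state of height $L$. Since $3$ does not divide $L$, the ratchet is all ones. All the $u_r$ are $1$ as well. While $1\in B$ we have $u_0=e_L=1$, so neither the ratchet nor the $u_r$ change. The latch $B$ is open with data $0$, so in a fair run the stage ends.

\head{Stage 4: until $\tau=0$.}
Throughout this stage $B=\{0\}$. The word $u_1\cdots u_N$ has the form $0^a1^{N-a}$ with $a$ nondecreasing. While $u_N=1$ we have $e_{L-1}=1$, and Observation~\ref{obs:aligned} keeps the level at $N+1$. Once $u_N=0$, all $u_r$ and all $e_j$ are $0$. So no register latch is open during this stage. In a fair run the stage ends, by (R3).

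\vspace{0.05in}
A tour thus ends in a \emph{rest state}: $\tau=0$, $B=\{0\}$, all $u_r=0$, and all latches are clean. Consider a tour that also starts in a rest state. During Stages 1 and 2 the signal $u_0$ never falls, by (L2), so no $u_r$ falls. Hence $Z_r$, once open, stays open until level $r$ is left. It follows that $Z_r$ is clean whenever it is closed. The same is true of $B$, which is closed only in Stages 2 and 4. The all-zero state is a rest state, so this proves part 1.

In such a tour, all other register latches are closed and clean while $Z_r$ is open. So the tour executes exactly one sweep, and each $y_i$ changes at most once. A good run that reaches $\tau=0$ completes infinitely many tours, and all but the first start in rest states. It therefore iterates $h$, with the ends of the second and later tours as the required times.

It remains to show that every good run reaches $\tau=0$. Suppose that one does not. Once the ratchet is regular, $B$ never has data $1$, so the content $\{0\}$ is permanent if it occurs. Hence $u_0,\ldots,u_N$ are eventually equal to one constant. If it is $0$, all signals are eventually $0$, and (R3) gives $\tau=0$. So it is $1$, and eventually $e_{L-1}=e_L=1$.

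From then on the ratchet is never all ones, since it would stay so and force $B=\{0\}$. No new split state of height $L$ arises, since that needs $e_{L-1}=0$. A split state does not last forever in a fair run, so eventually $\tau<L$. Then $B$ is eventually closed, hence clean, hence equal to $\{1\}$. Some later state is solid, and it satisfies~\eqref{eq:inv}. The run then reaches $\tau=L$, a contradiction.
\end{proof}

\subsection{Resetting the engine}

List all nodes of the engine as $v_1,\ldots,v_M$. To obtain $I_h$, add a clock, a second ratchet of length $M$, and nodes $w_j\leftarrow w_{j-1}$ for $2\le j\le M$, where $w_1$ is the signal $[\text{the phase is }1]$. Modify $v_j$ so that it reacts with $0$ if $w_j=1$, and as before otherwise. In this subsection, $\tau$ and $e_j$ refer to the second ratchet. Set
\[
e_j=w_j\wedge\neg v_j,\qquad \go_0=\alpha_N\wedge[\tau=0],\qquad \go_1=[\tau=M],\qquad \go_2=1 .
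\]
No node reads itself, and each node reads and is read by a bounded number of others. There are $O(m+s)$ nodes, and only the two nodes of $K$ have three actions.

\begin{proof}[Proof of Theorem~\ref{thm:iterate}]
Fix a fair run. We first show that the phase is eventually constant. If not, there are four consecutive finite epochs, with phases $0,1,2,0$, in which the second ratchet is regular and to which (C1) applies.

The first epoch contains a state with $\tau=0$, and $e_1=0$ throughout it. So the second epoch starts with $\tau=0$. In the second epoch $w_1=1$. We claim that once the height has reached $j$ in this epoch, $w_1=\cdots=w_j=1$ and $v_1=\cdots=v_j=0$ for the rest of the epoch. Indeed, the step that first reaches height $j$ starts from a state with $w_j=1$ and $v_j=0$. For $j>1$, induction shows that $w_{j-1}=1$ from that state on. So $w_j$ stays $1$, and then $v_j$ stays $0$. By (C1) the height reaches $M$. In the last state of the second epoch, therefore, all $w_j=1$ and the engine is in the all-zero state.

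During the third and fourth epochs $w_1=0$, so $w$ has the form $0^a1^{M-a}$ with $a$ nondecreasing. While $w_j=1$, the node $v_j$ plays $0$, and activating it has no effect. The states of the engine in these epochs thus form a walk of the unmodified engine from the all-zero state. By Lemma~\ref{lem:engine}, the alarm stays $0$. So $\go_0=0$ throughout the fourth epoch, which contradicts (C1).

The phase is therefore eventually constant. By (C2), it is not $2$. If it were $1$, then eventually all $w_j=1$, all $v_j=0$, and $\tau=M$ by (R3), again contradicting (C2). So it is $0$. Eventually all $w_j=0$ and $\tau=0$, and from then on the engine performs a fair run under its original rules. By (C2), the alarm is not eventually $1$. By Lemma~\ref{lem:engine}, the run iterates $h$ and changes state infinitely often. As this holds for every fair run, $I_h$ has no stable state.
\end{proof}

\section{Stopping the Search: Proof of Theorem~\ref{thm:main}}\label{ap:main}

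Let $h$ be the map of Example~\ref{ex:large}. It has a circuit of size $O(m+s)$. If $x^*$ is the only satisfying assignment of $C$, then eventually $y=x^*$ in every fair run of $I_h$. The system $G_C$ consists of $I_h$ and the following parts. In this appendix, $t_j$, $e_j$, $\tau$ and $L$ refer to the new ratchet.

\begin{itemize}
\item Latches $X_1,\ldots,X_m$. The latch $X_j$ is open exactly when $\tau<j$, and its data is $y_j$. The first nodes of these latches are the designated nodes.
\item Nodes $c_{m+1},\ldots,c_L$, which are the gates, in topological order, of an acyclic circuit of size $O(m+s)$ and bounded fan-out. The reaction of each is a function of at most two earlier gates, or of the \emph{content} of one latch $X_j$. The output gate $c_L$ computes whether all the $X_j$ are clean and their contents form a satisfying assignment of $C$.
\item Nodes $o_1\leftarrow c_L$ and $o_j\leftarrow o_{j-1}$ for $2\le j<L$. We let $o_L$ be the signal $c_L$.
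\item A ratchet of length $L$ with $e_j=o_j\wedge P_j$. Here $P_j=[X_j=\{y_j\}]$ for $j\le m$, and $P_j=[c_j\text{ equals its reaction}]$ for $j>m$.
\item Nodes $k_1\leftarrow\done$ and $k_j\leftarrow k_{j-1}$, one for each node of $I_h$, where $\done$ is the signal $t_{L-1}\wedge t_L$. The $j$th node of $I_h$ is modified to react with $0$ if $k_j=1$.
\end{itemize}

This is an almost binary system of bounded degree with $O(m+s)$ nodes. In a regular state, $\done$ holds exactly when the ratchet is all ones.

For a satisfying assignment $x$, let $a(x)$ be the state in which $X_j=\{x_j\}$ for all $j$, every gate $c_j$ equals its reaction, all $t_j$, $o_j$ and $k_j$ are $1$, and all nodes of $I_h$ play $0$. This state is stable.

By \emph{item $j$} we mean the content of $X_j$ if $j\le m$, and the action of $c_j$ if $j>m$. The next two lemmas make no assumption about how $y$ behaves.

\begin{lemma}\label{lem:freeze}
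In every fair run, the following eventually holds for every $j$. A step from a state with $\tau\ge j$ leaves item $j$ unchanged, and if $j>m$, then $P_j$ holds in that state.
\end{lemma}

\begin{proof}
We use induction on $j$. Consider only times after the ratchet has become regular and the statement has begun to hold for all smaller indices.

Suppose that eventually $\tau\ge j$. If $j\le m$, the claim follows from (L1). If $j>m$, the earlier items are eventually constant. So the reaction of $c_j$ is eventually constant, and $c_j$ eventually equals it.

Otherwise $\tau<j$ at some time under consideration. Every later maximal interval with $\tau\ge j$ is entered by a step from a state with $\tau=j-1$ and $P_j=1$. If $j\le m$, the latch $X_j$ is open in that state and its content is $\{y_j\}$. So it enters the interval clean, and it is closed throughout the interval. If $j>m$, no earlier item changes in the entering step or in any step from a state of the interval. So $P_j$ stays true and $c_j$ does not change.
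\end{proof}

\begin{lemma}\label{lem:done}
In every fair run, either eventually $\done=0$, or the run converges to $a(x)$ for some satisfying assignment $x$.
\end{lemma}

\begin{proof}
Consider times after the ratchet is regular and Lemma~\ref{lem:freeze} applies. On each maximal interval with $\tau=L$, the signal $e_L$ equals $c_L$ and is constant. If it is $0$, the interval ends when $t_L$ is activated. A step that enters a new such interval starts from a state with $c_L=P_L=1$, so $e_L=1$ on the new interval. Hence, eventually, $\tau=L$ implies $e_L=1$.

Suppose that $\done=1$ at some later time. By (R1), the ratchet stays all ones forever. By Lemma~\ref{lem:freeze}, all items are constant and all gates equal their reactions. Since $c_L=1$, the latches are clean and hold a satisfying assignment $x$. Eventually all $o_j$ and $k_j$ are $1$, and then all nodes of $I_h$ play $0$. This is the state $a(x)$.
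\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a fair run in which eventually $\done=0$. Eventually all $k_j=0$, and from then on $I_h$ performs a fair run under its own rules. Since $I_h$ has no stable state, the run is not constant. By Lemma~\ref{lem:done}, the states $a(x)$ are therefore the only stable states. This proves part 1.

If $C$ has no satisfying assignment, then $G_C$ has no stable state and is not convergent. If $C$ has several, then $G_C$ is not convergent by Theorem~\ref{thm:jsw}.

Now let $x^*$ be the only satisfying assignment. By Lemma~\ref{lem:done}, it suffices to rule out a fair run in which eventually $\done=0$. In such a run, eventually $y=x^*$ and the ratchet is regular. Suppose that $X_j$ is open at some later time. Then either it stays open forever, or it is closed by a step from a state with $P_j=1$. In both cases it acquires the content $\{x^*_j\}$ and keeps it. If instead $X_j$ is never open again, (L1) applies. So every $X_j$ eventually has constant content. It follows that the gates are eventually constant and equal to their reactions, and that eventually $o_j=c_L$ for all $j$.

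If the final value of $c_L$ is $0$, then eventually $\tau=0$ by (R3). All the $X_j$ are then open and eventually hold $x^*$. This makes $c_L=1$, a contradiction.

If the final value is $1$, the latches are clean and hold a satisfying assignment. By uniqueness it is $x^*$, which equals $y$. So eventually all $P_j$ and all $e_j$ are $1$. By (R3), eventually $\done=1$, again a contradiction.
\end{proof}

\section{Short Fair Cycles: Proof of Theorem~\ref{thm:cycle}}\label{ap:cycle}

Fix a binary system and identify its states with the vertices of the cube $\bits^n$. A \emph{face} is obtained by fixing some coordinates and leaving the others free. Node $i$ is \emph{happy} at $a$ if $f_i(a_{-i})=a_i$, and \emph{unhappy} otherwise. One step can flip any set of unhappy nodes. Because node $i$ has two actions and does not read itself, it is happy at exactly one endpoint of each edge in direction $i$.

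\subsection{Walks within a face}

\begin{lemma}\label{lem:back}
Let $v$ and $w$ be vertices of a face $F$ of dimension $d$. There is a vertex $z\in F$ such that $v$ is reachable from $z$ in at most $d$ steps, and every node in which $z$ differs from $w$ is unhappy at $z$.
\end{lemma}

\begin{proof}
Start with $z=v$. If some node $i$ with $z_i\ne w_i$ is happy at $z$, flip coordinate $i$ of $z$. Node $i$ is unhappy at the new vertex, so one step leads from it back to the old vertex. Each flip brings $z$ closer to $w$, so the process stays in $F$ and stops after at most $d$ flips.
\end{proof}

\begin{lemma}\label{lem:king}
Every face $F$ of dimension $d$ has a vertex from which all vertices of $F$ are reachable in at most $d^2$ steps.
\end{lemma}

\begin{proof}
Assume $d\ge1$. In Lemma~\ref{lem:back}, $w$ is reachable from $z$ in at most one step. So any two vertices of $F$ are reachable in at most $d$ steps from a common vertex of $F$. Group the $2^d$ vertices into pairs, and replace each pair by such a vertex. After $d$ rounds of this, a single vertex remains.
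\end{proof}

\subsection{Activating a node on a face}

We use cubical chains with coefficients in $\mathbb F_2$. A chain is a formal sum of faces, and the boundary $\partial F$ is the sum of the facets of $F$.

For a face $F$ and a node $i$, let $F^i$ be the smallest face containing $F$ in which coordinate $i$ is free. Let $R_i(F)$ be the set of vertices of $F^i$ that can be reached from a vertex of $F$ by a walk that has at most $n$ steps and activates $i$. Let $K_i(F)$ be the complex of all faces whose vertices lie in $R_i(F)$. If $F'\subseteq F$, then $K_i(F')\subseteq K_i(F)$.

\begin{lemma}\label{lem:acyclic}
$K_i(F)$ has the $\mathbb F_2$-homology of a point. In particular it is nonempty.
\end{lemma}

\begin{proof}
For a face $H$ in which coordinate $i$ is fixed, let $\overline H$ be the face obtained by flipping that coordinate. We claim that if $H\subseteq F$, then $H$ or $\overline H$ belongs to $K_i(F)$.

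Suppose that some vertex $v\in H$ is not in $R_i(F)$. Let $w$ be any vertex of $H$, and take $z\in H$ from Lemma~\ref{lem:back}. If $i$ were happy at $z$, we could activate $i$ at $z$ and then walk to $v$, in at most $1+\dim H\le n$ steps. This would put $v$ in $R_i(F)$. So $i$ is unhappy at $z$. Activating $i$ together with the nodes in which $z$ differs from $w$ leads to $\overline w$ in one step. Thus every vertex of $\overline H$ is in $R_i(F)$, which proves the claim.

Let $\pi$ be the projection that deletes coordinate $i$. It induces a chain map from $K_i(F)$ to the complex of all faces of the cube $\pi(F)$. A face in which coordinate $i$ is fixed goes to its projection, and a face in which it is free goes to $0$. By the claim, this map is surjective.

A face $H^i=H\cup\overline H$ belongs to $K_i(F)$ exactly when both $H$ and $\overline H$ do. The kernel therefore has a basis consisting of $H+\overline H$ and $H^i$, for each such pair $\{H,\overline H\}$. Define $\sigma(H+\overline H)=H^i$ and $\sigma(H^i)=0$. Since $\partial(H^i)=H+\overline H+(\partial H)^i$, the map $\partial\sigma+\sigma\partial$ is the identity on the kernel. So the kernel has zero homology, and $K_i(F)$ has the homology of the cube $\pi(F)$.
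\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
For each $i$ we construct a chain map $\varphi_i$ from the full cube complex to itself, such that $\varphi_i(F)$ is a chain of $K_i(F)$ for every face $F$. This is the usual acyclic carrier construction~\cite{Mun84}. Send each vertex $v$ to a vertex of $K_i(v)$. Suppose that $\varphi_i$ is defined in dimensions below $\dim F\ge1$. Then $\varphi_i(\partial F)$ is a cycle of $K_i(F)$, and it is a sum of two vertices if $\dim F=1$. By Lemma~\ref{lem:acyclic} it is the boundary of a chain of $K_i(F)$. Let $\varphi_i(F)$ be that chain.

Put $\varphi=\varphi_n\circ\cdots\circ\varphi_1$. The Hopf trace formula~\cite{Mun84} says that, for a chain map from a finite-dimensional complex over a field to itself, the alternating sum of the traces on the chain groups equals the alternating sum of the traces on homology. The cube has the homology of a point, and $\varphi$ sends vertices to vertices, so the second sum is $1$. Hence some face $F$ occurs with nonzero coefficient in $\varphi(F)$.

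Expanding the composition, we obtain faces $F=F_0,F_1,\ldots,F_n=F$ such that $F_i$ occurs in $\varphi_i(F_{i-1})$. Every vertex of $F_i$ is thus reachable from some vertex of $F_{i-1}$ by a walk that has at most $n$ steps and activates $i$.

Let $z$ be the vertex of $F$ given by Lemma~\ref{lem:king}. Tracing these walks backward from $z\in F_n$ gives a vertex $v\in F_0=F$ and a walk from $v$ to $z$ that has at most $n^2$ steps and activates every node. By the choice of $z$, a walk of at most $n^2$ steps leads from $z$ back to $v$. Together they form a fair cycle of length at most $2n^2$.
\end{proof}

\section{Complexity of Convergent Dynamics}\label{ap:complexity}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
1. By Theorem~\ref{thm:jsw}, a convergent system has exactly one stable state. Stability can be checked in polynomial time, so this state is a unique witness of membership or of non-membership. Conversely, let $\mathcal L\in\cc{UP}\cap\cc{coUP}$, with witnesses padded canonically to a common length. On input $x$, build the circuit that accepts $(1,w)$ if $w$ witnesses $x\in\mathcal L$, accepts $(0,w)$ if $w$ witnesses $x\notin\mathcal L$, and rejects everything else. It has exactly one satisfying assignment. Apply Theorem~\ref{thm:main}, and use the first designated node as the output.

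2. Start from any state and activate all nodes at every step. After $|A|$ steps this fair run is periodic, so the output has its final value. The simulation takes polynomial space.

Conversely, let a machine decide $\mathcal L$ on input $x$ with configurations of $p$ bits, where $p$ is polynomial in $|x|$. It halts in fewer than $2^p$ steps, and we let halting configurations repeat. Define $h$ on triples consisting of a $p$-bit counter, a configuration and an answer bit. If the counter is below $2^p-1$, then $h$ increments it, advances the configuration, and keeps the answer bit. Otherwise $h$ sets the answer bit to whether the configuration is accepting, sets the counter to $0$, and restores the initial configuration for $x$. On every orbit of $h$, the answer bit is correct from the second reset on. Apply Theorem~\ref{thm:iterate}, and use the node of the answer bit as the output.

3. A fair cycle can be repeated forever, so the output is correct in each of its states. By Theorem~\ref{thm:cycle}, there is a fair cycle of polynomial length. It can be checked in polynomial time, and it certifies the answer in either case.
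\end{proof}

For the last proof we use the theorem of Valiant and Vazirani~\cite{VV86} in the following form. A randomized polynomial-time algorithm maps a formula to a list of circuits. If the formula is unsatisfiable, so are all the circuits. If it is satisfiable, then with probability at least $2/3$ some circuit in the list has exactly one satisfying assignment.

\begin{proof}[Proof of Theorem~\ref{thm:search}]
1. For each circuit $C$ in the list, run the algorithm on $G_C$ for its polynomial time bound. Accept if some run returns a state whose designated nodes satisfy its circuit. By Theorem~\ref{thm:main}, this is an \cc{RP} algorithm for satisfiability.

2. By Theorem~\ref{thm:cycle}, the problem of finding a fair cycle of length at most $2n^2$ in a given binary system is in \cc{TFNP}. If the system is convergent, the first state of any solution is the stable state.

3. We adapt the standard argument against \cc{NP}-hardness of total problems~\cite{MP91}. Call a fair cycle in the system for $C$ a \emph{refutation} if it has length at most $2n^2$ and its first state is mapped to an assignment that does not satisfy $C$. Refutations can be checked in polynomial time. If $C$ is unsatisfiable, a refutation exists by Theorem~\ref{thm:cycle}. If $C$ has exactly one satisfying assignment, none exists, because every fair cycle stays at the stable state.

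To verify that a formula is unsatisfiable, Arthur generates the list using public coins, and Merlin supplies a refutation for every circuit in it. Merlin always succeeds if the formula is unsatisfiable. Otherwise he succeeds with probability at most $1/3$. So $\cc{coNP}\subseteq\cc{AM}$, which collapses the polynomial hierarchy to its second level~\cite{BHZ87}.
\end{proof}

\end{document}
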